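\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\RBP}{\mathrm{RBP}}

\title{The Rectangular Bounding Process through a Window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Rectangular Bounding Process (RBP) is a prior on collections of boxes in a bounded domain. Fan, Li and Sisson showed that it is self-consistent and has a unique extension to $\R^D$. Their proof compares nested domains case by case and then invokes the Kolmogorov extension theorem. We give a shorter proof by writing the extension down: it is a stationary Poisson process of boxes with independent exponential side lengths. One change of variable shows that this process, seen through any rectangular window, is the RBP on that window. Self-consistency then reduces to the identity $(\Box\cap Y)\cap X=\Box\cap X$ for $X\subset Y$. The known formulas for coverage probability and expected total volume follow by shrinking the window to a point.
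\end{abstract}

\section{Introduction}

Random partitions of a feature space serve as priors in regression and in relational modelling~\cite{survey}. When the domain grows with the data, the prior should be \emph{self-consistent}: sampling on a large domain and restricting to a small one should have the same effect as sampling on the small one. The main theorem of Fan, Li and Sisson~\cite[Proposition~3 and Theorem~1]{rbp} is that their Rectangular Bounding Process (RBP) has this property and extends uniquely to the whole space.

The definition of the RBP has atoms at both ends of every side of the domain, and these atoms move when the domain changes. The proof in~\cite{rbp} follows them by enlarging one side at one end. It computes in two cases the probability that a box meets the smaller domain, and in four cases the law of the restricted box. It then recombines counts, costs and positions, and passes to $\R^D$ by the Kolmogorov extension theorem.

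We work in the opposite direction. We start with one Poisson process of boxes in $\R^D$, where there is no boundary, and clip it to a window. This shortens the argument in three ways. (1) The only calculation involves a single domain, and it gives the number and the positions of the boxes together. (2) All domains share one sample, so they are consistent sample by sample and their laws need not be compared. (3) That sample is already the process on $\R^D$, so no projective limit theorem is needed. Besides basic measure theory we use only the textbook construction of a Poisson process, whose short proof is included.

\section{Related Work}

\subsection{Self-Consistent Partition Processes}

The only earlier proof of the theorem that we know is the one in~\cite{rbp}. It follows the scheme used for a discrete predecessor, the Stochastic Patching Process~\cite{spp}; the survey~\cite{survey} reports the result without proof. Recognising a partition prior as an object of stochastic geometry has a precedent in the work of O'Reilly and Tran~\cite{ot}, who study the Mondrian process as an iteration-stable tessellation.

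\subsection{Poisson Particles in a Window}

The process on $\R^D$ used below is classical. It is the particle process of a Boolean model~\cite{hlw} with rectangular grains. Sampling such a model in a window by keeping only the grains that meet the window is also standard~\cite{bremaud}.

The closest earlier calculation belongs to Laslett's line segment problem~\cite{laslett}, in which Poisson segments are seen through a window. For segments on a line, Gill and Keiding~\cite[Section~3]{gk} list four types of complete or censored observation. They also record that the number of visible segments is Poisson, with mean proportional to the window length plus the mean segment length. This explains the factor $1+\lambda L$ in the RBP. With exponential lengths, the segments are the service periods of a stationary $M/M/\infty$ queue, and our change of variable expresses the familiar lack of memory of those periods. What we add is the identification of the RBP with the $D$-dimensional version of this model, and the resulting proof.

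\section{The Rectangular Bounding Process}

Fix $D\ge1$ and $\tau,\lambda>0$. A \emph{box} is a product of $D$ nonempty compact intervals, possibly of length zero. We identify a box with its $2D$ endpoints and write $\F$ for the set of boxes. For a domain $X\in\F$ with side lengths $L^{(1)},\dots,L^{(D)}$, put
\[
c_X=\prod_{d=1}^D\bigl(1+\lambda L^{(d)}\bigr).
\]
With positions measured from the lower corner of $X$, the process $\RBP(X,\tau,\lambda)$ of~\cite{rbp} is generated in three steps.
\begin{enumerate}
\item Draw $K\sim\mathrm{Poisson}(\tau c_X)$.
\item Draw the sides of boxes $\Box_1,\dots,\Box_K$ independently. In a dimension of length $L$, the side $[s,s+l]$ is obtained as follows.
\begin{enumerate}
\item With probability $1/(1+\lambda L)$ put $s=0$. Otherwise take $s$ uniform on $(0,L]$.
\item With probability $e^{-\lambda(L-s)}$ put $l=L-s$. Otherwise take $l$ exponential with rate $\lambda$, conditioned to be less than $L-s$. Equivalently, $l=\min(r,L-s)$, where $r\sim\mathrm{Exp}(\lambda)$ is independent of $s$.
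\end{enumerate}
\item Draw $K$ independent uniform times in $(0,\tau]$ and sort them as $t_1<\dots<t_K$. The box $\Box_k$ has cost $m_k=t_k-t_{k-1}$, where $t_0=0$.
\end{enumerate}
Write $P^X$ for the law of the outcome and $Q_X$ for the law of one box in Step~2.

Costs and times determine each other, so we record an outcome as the set of pairs $(t_k,\Box_k)$. Given $K$, the boxes are i.i.d.\ and independent of the times, so it makes no difference whether they are paired with the times before or after sorting. Thus
\begin{equation}\label{eq:rbp}
P^X\text{ is the law of a $\mathrm{Poisson}(\tau c_X)$ number of i.i.d.\ pairs from }\mathrm{Uniform}(0,\tau]\otimes Q_X .
\end{equation}
The sample space $\Omega_X$ consists of the finite sets of pairs $(t,\Box)$ with $\Box\subset X$ and distinct times in $(0,\tau]$. Listing the pairs by time gives it a Borel $\sigma$-algebra $\mathcal B_X$.

The \emph{restriction} to $X$ of any set $\omega$ of pairs is
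\[
\omega|_X=\{(t,\Box\cap X):(t,\Box)\in\omega,\ \Box\cap X\neq\emptyset\}.
\]
As in~\cite[Proposition~3]{rbp}, surviving boxes keep their times, so their costs are the gaps between surviving times. For $X\subset Y$, restriction is a measurable map $\pi_{Y,X}:\Omega_Y\to\Omega_X$, and every set $\omega$ of pairs satisfies
\begin{equation}\label{eq:tower}
(\omega|_Y)|_X=\omega|_X .
\end{equation}

\subsection{Window Representation}

Given a measure $M$ and a set $A$ with $0<M(A)<\infty$, write $M(\cdot\mid A)=M(\cdot\cap A)/M(A)$. A \emph{Poisson sample on $A$} consists of a $\mathrm{Poisson}(M(A))$ number of i.i.d.\ points from $M(\cdot\mid A)$. We use the following standard statement; see~\cite[Chapter~2]{kingman}, \cite[Chapter~3]{lp} or Appendix~\ref{app:fact}.

\begin{fact}
For every $\sigma$-finite Borel measure $M$ without atoms on a Euclidean space, there is a random countable set $\Pi$, the Poisson process with intensity $M$, such that $\Pi\cap A$ is distributed as a Poisson sample on $A$ for each Borel set $A$ with $0<M(A)<\infty$.
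\end{fact}

Define measures on intervals $[a,b]$, on boxes, and on pairs $(t,\Box)\in(0,\tau]\times\F$ by
\[
\nu(da\,db)=\lambda^2e^{-\lambda(b-a)}\,\mathbf 1_{a\le b}\,da\,db,
\qquad \mu=\nu^{\otimes D},
\qquad M=dt\otimes\mu .
\]
From now on, $\Pi$ is the Poisson process with this intensity $M$. In words, lower corners fall in $\R^D$ at rate $\tau\lambda^D$, side lengths are independent $\mathrm{Exp}(\lambda)$ variables, and each box carries a uniform time. Let $H_X$ be the set of boxes that meet $X$.

\begin{proposition}\label{prop:window}
For every $X\in\F$:
\begin{enumerate}
\item $\mu(H_X)=c_X$, and if $\Box\sim\mu(\cdot\mid H_X)$ then $\Box\cap X\sim Q_X$;
\item $\Pi|_X$ has law $P^X$.
\end{enumerate}
\end{proposition}

The proof (Appendix~\ref{app:window}) measures each side from its first visible point $s$. The remaining length $r$ is then exponential and independent of $s$, as Step~2 requires.

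\subsection{Self-Consistency}

The next two statements are Proposition~3 and Theorem~1 of~\cite{rbp}. Both follow from Proposition~\ref{prop:window} and~\eqref{eq:tower} without further calculation (Appendices~\ref{app:sc} and~\ref{app:ext}).

\begin{proposition}\label{prop:sc}
Let $X,Y\in\F$ with $X\subset Y$.
\begin{enumerate}
\item The times of the boxes of $\RBP(Y,\tau,\lambda)$ that meet $X$ have the same law as the times of $\RBP(X,\tau,\lambda)$. Hence so do the resulting number of boxes and sequence of costs.
\item If $\Box\sim Q_Y$, then conditionally on $\Box\cap X\ne\emptyset$ the box $\Box\cap X$ has law $Q_X$.
\item $P^Y\circ\pi_{Y,X}^{-1}=P^X$.
\end{enumerate}
\end{proposition}

The projective limit $\Omega_{\R^D}$ is the set of families $(\omega_X)_{X\in\F}$ with $\omega_X\in\Omega_X$ and $\pi_{Y,X}(\omega_Y)=\omega_X$ whenever $X\subset Y$. Its $\sigma$-algebra $\mathcal B_{\R^D}$ is generated by the cylinders $\{\omega_X\in E\}$, where $X\in\F$ and $E\in\mathcal B_X$.

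\begin{theorem}\label{thm:main}
There is exactly one probability measure on $(\Omega_{\R^D},\mathcal B_{\R^D})$ under which $\omega_X$ has law $P^X$ for every $X\in\F$. It is the law of $(\Pi|_X)_{X\in\F}$.
\end{theorem}

The explicit description in the second sentence is an addition to the statement in~\cite{rbp}.

\section{Application to Coverage and Volume}

The two remaining propositions of~\cite{rbp} concern a window that is a single point.

\begin{proposition}
A box with law $Q_X$ covers each $x\in X$ with probability $1/c_X$, and its $d$-th side covers $x^{(d)}$ with probability $1/(1+\lambda L^{(d)})$. The volumes of the boxes of $\RBP(X,\tau,\lambda)$ have expected sum $\tau\prod_d L^{(d)}$.
\end{proposition}

Indeed, $c_{\{x\}}=1$, so Proposition~\ref{prop:window} gives $Q_X(x\in\Box)=\mu(H_{\{x\}})/\mu(H_X)=1/c_X$. The claim about one side is the case $D=1$. Integrating over $x\in X$ shows that a box has mean volume $\prod_dL^{(d)}/c_X$, and the mean number of boxes is $\tau c_X$.

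\section{Conclusion}

The RBP on a domain is the part of a stationary Poisson process of boxes that is visible in that domain. Its boundary atoms come from clipping, and its factor $c_X$ is the measure of the set of visible boxes. Once this is checked for an arbitrary window, self-consistency and the extension to $\R^D$ require no comparison of cases.

\appendix

\section{Proof for Proposition~\ref{prop:window} (Window Representation)}\label{app:window}

\begin{proof}
(1) A box meets $X$ exactly when each of its sides meets the corresponding side of $X$. So $H_X$, $\mu$, $c_X$ and $Q_X$ are all products over the dimensions, and we may take $D=1$. Since $\nu$ is translation invariant, we may take $X=[0,L]$.

Put $s=\max(a,0)$ and $r=b-s$. A pair $(a,b)\in\R^2$ defines an interval meeting $[0,L]$ exactly when $a\le L$ and $r\ge0$, and then
\[
[a,b]\cap[0,L]=[\,s,\ s+\min(r,L-s)\,].
\]
For fixed $a$ the substitution $b\mapsto r$ is a translation. So, in the coordinates $(a,r)$, the restriction of $\nu$ to $H_X$ is the product measure
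\[
\bigl(\lambda e^{\lambda\min(a,0)}\,\mathbf 1_{a\le L}\,da\bigr)\otimes\bigl(\lambda e^{-\lambda r}\,\mathbf 1_{r\ge0}\,dr\bigr).
\]
The second factor is the law $\mathrm{Exp}(\lambda)$. The first has mass $1$ on $(-\infty,0]$, where $s=0$, and constant density $\lambda$ on $(0,L]$, where $s=a$. Hence the total mass is $1+\lambda L$. After normalisation, $s$ has the law in Step~2(a), and $r$ is the independent exponential variable in Step~2(b).

(2) Apply the Fact to $A=(0,\tau]\times H_X$, which has mass $\tau c_X$ by (1). The pairs of $\Pi$ whose boxes meet $X$ are a $\mathrm{Poisson}(\tau c_X)$ number of i.i.d.\ pairs from $\mathrm{Uniform}(0,\tau]\otimes\mu(\cdot\mid H_X)$. By (1), intersecting their boxes with $X$ gives~\eqref{eq:rbp}.
\end{proof}

\section{Proof for Proposition~\ref{prop:sc} (Self-Consistency)}\label{app:sc}

\begin{proof}
By~\eqref{eq:tower}, the map $\pi_{Y,X}$ sends $\Pi|_Y\sim P^Y$ to $\Pi|_X\sim P^X$. This is (3), and keeping only the times gives (1). For (2), write $\Box=B\cap Y$ with $B\sim\mu(\cdot\mid H_Y)$, so that $\Box\cap X=B\cap X$. As $H_X\subset H_Y$, conditioning this set to be nonempty gives $B$ the law $\mu(\cdot\mid H_X)$, and therefore gives $B\cap X$ the law $Q_X$.
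\end{proof}

\section{Proof for Theorem~\ref{thm:main} (Extension)}\label{app:ext}

\begin{proof}
Almost surely, each of the countably many cubes $[-n,n]^D$ meets finitely many boxes of $\Pi$, and these have distinct times. Replace $\Pi$ by the empty set on the exceptional event. Every $X\in\F$ lies in one of these cubes, so $\Pi|_X\in\Omega_X$ for all $X$ simultaneously. By~\eqref{eq:tower}, the family $(\Pi|_X)_{X\in\F}$ belongs to $\Omega_{\R^D}$. It is measurable because each coordinate is, and its marginals are the $P^X$ by Proposition~\ref{prop:window}.

For uniqueness, any two domains lie in a third, so the intersection of two cylinders is a cylinder. The marginals fix the probability of every cylinder, and hence fix the measure by the $\pi$--$\lambda$ theorem.
\end{proof}

\section{Construction of the Poisson Process}\label{app:fact}

For completeness we recall the textbook proof of the Fact, which has nothing to do with boxes. For a Borel function $h$ with values in $[0,1]$, a Poisson sample $S$ on $A$ satisfies
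\begin{equation}\label{eq:pgf}
\mathbb E\prod_{z\in S}h(z)
=e^{-M(A)}\sum_{k\ge0}\frac1{k!}\Bigl(\int_Ah\,dM\Bigr)^k
=\exp\Bigl(-\int_A(1-h)\,dM\Bigr).
\end{equation}
Partition the space, up to a null set, into countably many cells of finite positive mass. Let $\Pi$ be the union of independent Poisson samples on the cells. The sampled points are almost surely distinct, since $M$ has no atoms. Take $h=1$ outside $A$ and multiply the identities~\eqref{eq:pgf} for the cells. This shows that $\mathbb E\prod_{z\in\Pi\cap A}h(z)$ is also the right-hand side of~\eqref{eq:pgf}. Taking $h$ to be a simple function, we see that the counts of $\Pi\cap A$ and of $S$ in any finitely many disjoint Borel sets have the same joint generating function. The joint laws of such counts determine the law of a finite point process, so $\Pi\cap A$ is distributed as $S$. \qed

\end{document}
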